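# A Short Complexity Proof for an Ai–Zhang Type Interior Point Algorithm for Sufficient Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** E.-Nagy and Varga proved that their long-step interior point algorithm for $\mathcal P_*(\kappa)$ linear complementarity problems reduces the duality gap to $\varepsilon$ in $O\big((1+4\kappa)\sqrt n\log(\mathbf x_0^T\mathbf s_0/\varepsilon)\big)$ iterations. They assume a strictly feasible starting point in their wide neighborhood and positive parameters with $\beta\le 1/2$, $\tau\le 1/4$ and $\beta\tau\le 1/16$. We give a short, self-contained proof of this theorem under the same assumptions. The new complementarity products are compared with the old target value, so that the only error to be estimated is the one bounded in the definition of a $\mathcal P_*(\kappa)$-matrix. With a convexity argument, the same estimates give the same order of complexity in a neighborhood independent of $\kappa$, provided that both components of the step may be damped.

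**Keywords** Linear complementarity problems · Sufficient matrices · Interior point algorithms · Wide neighborhood · Algebraic equivalent transformation

## 1 Introduction

In this paper, we simplify the complexity analysis of a long-step interior point algorithm (IPA) for linear complementarity problems (LCPs). The coefficient matrix is assumed to belong to the class $\mathcal P_*(\kappa)$ of Kojima et al. [6], which extends the positive semidefinite matrices.

Ai and Zhang [1] showed for monotone LCPs that an IPA can work in a wide neighborhood of the central path and still have the iteration bound of short-step methods. They split the Newton direction into two components and gave each its own step length. Potra [8] extended this result to sufficient horizontal LCPs, with algorithms that do not depend on $\kappa$.

Darvay [2] obtained new search directions by transforming the centering equation with a function $\varphi$. The choice $\varphi(t)=t-\sqrt t$ is due to Darvay et al. [3]. E.-Nagy and Varga combined it with the Ai–Zhang step, first for linear programming [4] and then for $\mathcal P_*(\kappa)$-LCPs [5]. The result we reprove is [5, Theorem 5.1].

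Recently, Ma et al. [7] gave a simple analysis of a short-step method with a bound of the same order, and also improved the dependence on $\kappa$ when $\kappa$ is large. Their simple analysis concerns a different algorithm in a narrow neighborhood and does not give the theorem considered here.

The closest earlier proof is the one in [5], and we know of no shorter one. It uses nine lemmas, two corollaries and a proposition, four of which are quoted from other papers. It measures the new point against the *new* duality gap, which therefore has to be estimated from both sides.

Our proof rests on the fact that the neighborhood restricts the ratios $x_is_i/\mu$ only from below, where $\mu=\mathbf x^T\mathbf s/n$. Once the gap is known to decrease, it is enough to measure the new products against the *old* target $\tau\mu$. Their linear part already reaches this target. The only possible shortfall is the negative part of $\Delta\mathbf x\Delta\mathbf s$, and this is exactly what the $\mathcal P_*(\kappa)$ inequality bounds.

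A single vector inequality then gives strict feasibility and both conditions in the definition of the neighborhood. The following parts of [5] are no longer needed:

- the lower bound on the new duality gap and the estimates that depend on it;
- the comparison with the classical wide neighborhoods;
- the continuity argument for positivity, taken from [1, Proposition 3.2];
- the two-sided estimates of the second-order term in several norms.

The proof consists of three short lemmas and relies on no quoted result.

Several ingredients are not new. Lemma 5.1 is a standard estimate; see [6] and, for the monotone case, [1]. Inequality (4), the left half of (5), the resulting bound on the linear part of the products, and our estimates of $\|\mathbf p^-\|$ and $\mathbf v^T\mathbf p^+$ are taken from [5]. The comparison with the old target also appears in [5, Lemma 5.7], but only to verify the side condition $\mathbf v>\mathbf e/2$. The sign argument we use for positivity is familiar from elementary accounts of short-step methods, e.g., [9].

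Operations and inequalities on vectors are understood componentwise, and $\mathbf e$ is the all-one vector. We write $\mathbf y^+=\max\{\mathbf y,\mathbf 0\}$ and $\mathbf y^-=\min\{\mathbf y,\mathbf 0\}$, and similarly for scalars. The Euclidean norm is $\|\cdot\|$ and the 1-norm is $\|\cdot\|_1$.

Sections 2–4 describe the problem, the search directions and the algorithm. Section 5 contains the proof. Section 6, which is not needed for the main theorem, treats a neighborhood independent of $\kappa$. Section 7 concludes.

## 2 The Linear Complementarity Problem

Given $M\in\mathbb R^{n\times n}$ and $\mathbf q\in\mathbb R^n$, the LCP asks for vectors satisfying
$$\mathbf s=M\mathbf x+\mathbf q,\qquad \mathbf x\mathbf s=\mathbf 0,\qquad \mathbf x,\mathbf s\ge\mathbf 0 .$$
Let $\mathcal F_+=\{(\mathbf x,\mathbf s):\mathbf s=M\mathbf x+\mathbf q,\ \mathbf x,\mathbf s>\mathbf 0\}$. A point of $\mathcal F_+$ is *$\varepsilon$-optimal* if its duality gap $\mathbf x^T\mathbf s$ is at most $\varepsilon$.

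Let $\kappa\ge0$, and put $K=1+4\kappa$. The matrix $M$ is a *$\mathcal P_*(\kappa)$-matrix* if $\mathbf y^TM\mathbf y+4\kappa\sum_i(y_i(M\mathbf y)_i)^+\ge0$ for every $\mathbf y\in\mathbb R^n$. Separating the positive and negative terms, this reads
$$\big\|(\mathbf y(M\mathbf y))^-\big\|_1\le K\,\big\|(\mathbf y(M\mathbf y))^+\big\|_1\qquad\text{for all }\mathbf y\in\mathbb R^n. \tag{1}$$
The least such $\kappa$ is the *handicap* of $M$. The matrices with finite handicap are exactly the sufficient matrices [10]. Throughout the paper, $M$ satisfies (1).

## 3 The Search Directions

Fix $\tau\in(0,1)$. For $(\mathbf x,\mathbf s)\in\mathcal F_+$, let
$$\mu=\frac{\mathbf x^T\mathbf s}{n},\qquad \mathbf v=\sqrt{\frac{\mathbf x\mathbf s}{\tau\mu}},\qquad\text{so that}\qquad \sqrt n=\sqrt\tau\,\|\mathbf v\|. \tag{2}$$
Suppose that $\mathbf v>\mathbf e/2$. For $\varphi(t)=t-\sqrt t$, linearizing the equation $\varphi(\mathbf x\mathbf s/(\tau\mu))=\varphi(\mathbf e)$ with $\tau\mu$ held fixed gives $\mathbf s\Delta\mathbf x+\mathbf x\Delta\mathbf s=\tau\mu\mathbf v\mathbf p$, where
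$$\mathbf p=p(\mathbf v),\qquad p(t)=\frac{2t(1-t)}{2t-1}\quad (t>1/2).$$

The Ai–Zhang step solves the Newton system separately for $\mathbf p^-$ and $\mathbf p^+$, and adds the solutions with weights $\alpha=(\alpha_1,\alpha_2)$. By linearity, this is the same as solving
$$\Delta\mathbf s=M\Delta\mathbf x,\qquad \mathbf s\Delta\mathbf x+\mathbf x\Delta\mathbf s=\tau\mu\mathbf v\mathbf r,\qquad\text{where }\ \mathbf r=\alpha_1\mathbf p^-+\alpha_2\mathbf p^+. \tag{3}$$
The new point is $\mathbf x(\alpha)=\mathbf x+\Delta\mathbf x$, $\mathbf s(\alpha)=\mathbf s+\Delta\mathbf s$, and it satisfies $\mathbf s(\alpha)=M\mathbf x(\alpha)+\mathbf q$. We denote the values of $\mu$, $\mathbf v$ and $\mathbf p$ at this point by $\mu(\alpha)$, $\mathbf v(\alpha)$ and $\mathbf p(\alpha)$.

The function $p$ is positive exactly when $t<1$, and it satisfies
$$t\,p(t)\ge 1-t^2\qquad (t>1/2), \tag{4}$$
$$-t\le p(t)^-\le 1-t\qquad (t>1/2), \tag{5}$$
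$$p(t)^+\le 2(1-t^2)^+\qquad (t\ge 3/4). \tag{6}$$
Indeed, $t\,p(t)-(1-t^2)=(1-t)^2/(2t-1)$, which gives (4). Inequality (5) is trivial for $t\le1$. For $t>1$, its left half follows from (4) and its right half from $2t/(2t-1)>1$. Both sides of (6) vanish for $t\ge1$, and for $3/4\le t<1$ we use $2t\le1+t$ and $2t-1\ge1/2$.

## 4 The Algorithm

From now on, as in [5, Theorem 5.1], the parameters satisfy
$$0<\beta\le\tfrac12,\qquad 0<\tau\le\tfrac14,\qquad \beta\tau\le\tfrac1{16}. \tag{7}$$
The neighborhood and the reference step length are
$$\mathcal W(\tau,\beta,\kappa)=\Big\{(\mathbf x,\mathbf s)\in\mathcal F_+:\ \mathbf v>\tfrac12\mathbf e,\ \ \|\mathbf p^+\|\le\frac\beta K\Big\},\qquad \bar\alpha=\frac1K\sqrt{\frac{\beta\tau}{n}}\le\frac14 .$$

> **Algorithm 1**
>
> **Input:** $M$, $\mathbf q$, the parameters $\beta$, $\tau$, $\varepsilon>0$, and $(\mathbf x_0,\mathbf s_0)\in\mathcal W(\tau,\beta,\kappa)$.
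>
> Set $(\mathbf x,\mathbf s):=(\mathbf x_0,\mathbf s_0)$. While $\mathbf x^T\mathbf s>\varepsilon$, repeat:
>
> 1. Set $\alpha_2:=1$.
> 2. Either set $\alpha_1:=\bar\alpha$, or let $\alpha_1\in(0,1]$ be a minimizer of $\mu(\alpha)$ subject to $(\mathbf x(\alpha),\mathbf s(\alpha))\in\mathcal W(\tau,\beta,\kappa)$.
> 3. Set $(\mathbf x,\mathbf s):=(\mathbf x(\alpha),\mathbf s(\alpha))$.

The first rule in step 2 is the one in the statement of [5, Theorem 5.1], and the second is the one in [5, Algorithm 1]. Our proof covers both.

## 5 Analysis of the Algorithm

For a solution of (3), let
$$\mathbf{dx}=\frac{\mathbf v\Delta\mathbf x}{\mathbf x},\qquad \mathbf{ds}=\frac{\mathbf v\Delta\mathbf s}{\mathbf s},\qquad \mathbf w=-(\mathbf{dx}\,\mathbf{ds})^-\ge\mathbf 0 .$$
Then $\mathbf{dx}+\mathbf{ds}=\mathbf r$. The new products, measured against the old target, are
$$\mathbf u:=\frac{\mathbf x(\alpha)\mathbf s(\alpha)}{\tau\mu}=(\mathbf v+\mathbf{dx})(\mathbf v+\mathbf{ds})=\mathbf v^2+\mathbf v\mathbf r+\mathbf{dx}\,\mathbf{ds}. \tag{8}$$

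**Lemma 5.1** *For every $\mathbf r\in\mathbb R^n$, the linear system in (3) has a unique solution, and*
$$\mathbf{dx}\,\mathbf{ds}\le\frac{\mathbf r^2}{4},\qquad \|\mathbf w\|_1\le\frac K4\|\mathbf r\|^2 .$$

*Proof* For any solution, $4\,\mathbf{dx}\,\mathbf{ds}\le(\mathbf{dx}+\mathbf{ds})^2=\mathbf r^2$. Since $\mathbf{dx}\,\mathbf{ds}=\Delta\mathbf x(M\Delta\mathbf x)/(\tau\mu)$, the second inequality follows from (1). If $\mathbf r=\mathbf 0$, then $\mathbf{dx}^2=\mathbf w=\mathbf 0$, so $\Delta\mathbf x=\Delta\mathbf s=\mathbf 0$. The square system is therefore nonsingular. $\square$

### 5.1 The Decrease of the Duality Gap

**Lemma 5.2** *Let $(\mathbf x,\mathbf s)\in\mathcal F_+$ with $\mathbf v>\mathbf e/2$. Let $\alpha_1=\bar\alpha$, and let $\alpha_2>0$ satisfy $\alpha_2\|\mathbf p^+\|\le\beta/K$. Then*
$$\|\mathbf w\|_1\le\frac{\beta}{2K}\qquad\text{and}\qquad \mu(\alpha)\le\Big(1-\frac{\bar\alpha}{8}\Big)\mu .$$

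*Proof* By (2), we have $\bar\alpha\|\mathbf v\|=\sqrt\beta/K$, and by (5), $\|\mathbf p^-\|\le\|\mathbf v\|$. As $\mathbf p^-$ and $\mathbf p^+$ are orthogonal,
$$\|\mathbf r\|^2\le\frac{\beta+\beta^2}{K^2}\le\frac{2\beta}{K^2}=2\bar\alpha^2\|\mathbf v\|^2 . \tag{9}$$
Lemma 5.1 now gives the first claim.

Next we use (5), the fact that $v_i<1$ whenever $p_i>0$, the Cauchy–Schwarz inequality and (2):
$$\mathbf v^T\mathbf p^-\le\mathbf v^T(\mathbf e-\mathbf v)\le-(1-\sqrt\tau)\|\mathbf v\|^2,$$
$$\alpha_2\mathbf v^T\mathbf p^+\le\alpha_2\mathbf e^T\mathbf p^+\le\sqrt n\,\frac\beta K=\bar\alpha\sqrt{\beta\tau}\,\|\mathbf v\|^2 .$$
Summing the coordinates in (8), and applying Lemma 5.1 and (9), we get
$$\frac{\mu(\alpha)}{\mu}=\frac{\mathbf e^T\mathbf u}{\|\mathbf v\|^2}\le1+\frac{\mathbf v^T\mathbf r+\|\mathbf r\|^2/4}{\|\mathbf v\|^2}\le1-\bar\alpha\Big(1-\sqrt\tau-\sqrt{\beta\tau}-\frac{\bar\alpha}{2}\Big). \tag{10}$$
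By (7), the expression in parentheses is at least $1-\frac12-\frac14-\frac18=\frac18$. $\square$

### 5.2 Invariance of the Neighborhood

**Lemma 5.3** *If $(\mathbf x,\mathbf s)\in\mathcal W(\tau,\beta,\kappa)$ and $\alpha=(\bar\alpha,1)$, then $(\mathbf x(\alpha),\mathbf s(\alpha))\in\mathcal W(\tau,\beta,\kappa)$.*

*Proof* Lemma 5.2 applies, so $\|\mathbf w\|_1\le\beta/(2K)\le1/4$. Since $\bar\alpha\le1$, we have $\mathbf r\ge\mathbf p$. Hence (8) and (4) give
$$\mathbf u\ \ge\ \mathbf v^2+\mathbf v\mathbf p-\mathbf w\ \ge\ \mathbf e-\mathbf w\ \ge\ \tfrac34\mathbf e . \tag{11}$$

The vectors $\mathbf v+\mathbf{dx}=\mathbf v\mathbf x(\alpha)/\mathbf x$ and $\mathbf v+\mathbf{ds}=\mathbf v\mathbf s(\alpha)/\mathbf s$ thus have a positive product. Their sum is also positive, because $2\mathbf v+\mathbf r\ge2\mathbf v+\mathbf p^-\ge\mathbf v$ by (5). So both are positive, and the new point lies in $\mathcal F_+$.

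Since $0<\mu(\alpha)\le\mu$, we have $\mathbf v(\alpha)^2=\mathbf u\,\mu/\mu(\alpha)\ge\mathbf u\ge\mathbf e-\mathbf w$. In particular, $\mathbf v(\alpha)>\frac34\mathbf e$, and (6) yields $\mathbf p(\alpha)^+\le2\mathbf w$. Therefore
$$\|\mathbf p(\alpha)^+\|\le2\|\mathbf w\|_1\le\frac\beta K. \qquad\square$$

### 5.3 The Iteration Bound

**Theorem 5.1** (E.-Nagy and Varga [5], here with an explicit constant) *Let $M$ be a $\mathcal P_*(\kappa)$-matrix, let (7) hold, and let $(\mathbf x_0,\mathbf s_0)\in\mathcal W(\tau,\beta,\kappa)$ and $0<\varepsilon<\mathbf x_0^T\mathbf s_0$. With either step rule, the iterates of Algorithm 1 remain in $\mathcal W(\tau,\beta,\kappa)$, and an $\varepsilon$-optimal solution is reached in at most*
$$\left\lceil 8(1+4\kappa)\sqrt{\frac{n}{\beta\tau}}\,\log\frac{\mathbf x_0^T\mathbf s_0}{\varepsilon}\right\rceil$$
*iterations. For fixed $\beta$ and $\tau$, this is $O\big((1+4\kappa)\sqrt n\log(\mathbf x_0^T\mathbf s_0/\varepsilon)\big)$.*

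*Proof* By Lemmas 5.2 and 5.3, the step $(\bar\alpha,1)$ stays in the neighborhood and multiplies the duality gap by at most $1-\bar\alpha/8$. It is a candidate in the minimization, so a minimizer has the same two properties. After $k$ iterations, the gap is therefore at most $\exp(-k\bar\alpha/8)\,\mathbf x_0^T\mathbf s_0$. This is at most $\varepsilon$ once $k\ge(8/\bar\alpha)\log(\mathbf x_0^T\mathbf s_0/\varepsilon)$. $\square$

**Remark 5.1** The shorter proof does not weaken the guaranteed decrease per iteration. In [5, Lemma 5.5], the expression in parentheses in (10) is replaced by $\frac89(1-\tau)-\sqrt{\beta\tau}-\frac{1+\beta}4$. Since $\bar\alpha\le\sqrt\beta/2$ and $\sqrt\tau\le1/2$, ours exceeds it by at least
$$\Big(\frac19-\sqrt\tau+\frac89\tau\Big)+\frac{1-\sqrt\beta+\beta}{4}\ \ge\ -\frac16+\frac3{16}>0 .$$
The closing computation in the proof of [5, Theorem 5.1] omits the term $(1+\beta)/4$ of that lemma, which does not affect the order of the bound.

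## 6 A Neighborhood Independent of the Handicap

E.-Nagy and Varga [5, Sect. 7] ask whether the analysis can be carried out in a neighborhood that does not depend on $\kappa$. The natural candidate is $\mathcal W(\tau,\beta,0)$. The following example shows that the full step $\alpha_2=1$ cannot be kept at all points of this set.

**Example 6.1** Let $\beta=\tau=1/4$ and
$$M=\begin{pmatrix}1&0&0\\-20&1&0\\0&0&1\end{pmatrix},\qquad \mathbf x=\mathbf s=\big(0.9,\ 1,\ \sqrt{10.19}\big)^T,\qquad \mathbf q=\mathbf s-M\mathbf x .$$
Since $y_2^2-20y_1y_2\ge-100y_1^2$, inequality (1) holds with $K=100$. Here $\tau\mu=1$, $\mathbf v=\mathbf x$, $p_1=9/40$, $p_2=0$ and $p_3<0$, so $(\mathbf x,\mathbf s)\in\mathcal W(\tau,\beta,0)$. For $\alpha_2=1$ and any $\alpha_1$, system (3) gives $\Delta x_1=9/80$ and $\Delta s_2=-9/8$. Hence $s_2(\alpha)<0$.

We therefore keep the neighborhood fixed and let the step lengths absorb the handicap, as Potra [8] does for $\varphi(t)=t$. E.-Nagy and Varga announce in [5] a study of this question for classes of transforming functions. We include the next results because they follow quickly from Section 5, and we claim no priority for their statements.

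**Lemma 6.1** *Let $(\mathbf x,\mathbf s)\in\mathcal W(\tau,\beta,0)$, $0<\theta\le1/K$ and $\alpha=\theta\big(\sqrt{\beta\tau/n},\,1\big)$. Then*
$$(\mathbf x(\alpha),\mathbf s(\alpha))\in\mathcal W(\tau,\beta,0)\qquad\text{and}\qquad\mu(\alpha)\le\Big(1-\frac{\alpha_1}8\Big)\mu. \tag{12}$$

*Proof* Inequality (1) remains true when $K$ is increased, so we may assume that $\theta=1/K$. Lemma 5.2 then gives the bound on $\mu(\alpha)$, as well as $\|\mathbf w\|_1\le\theta\beta/2$. Thus $\mathbf z:=\mathbf e-\mathbf w/\theta\ge\frac34\mathbf e$. Since $\alpha_1\le\theta$, we have $\mathbf r\ge\theta\mathbf p$, and (8) and (4) give
$$\mathbf u\ge\mathbf v^2+\theta(\mathbf e-\mathbf v^2)-\mathbf w=(1-\theta)\mathbf v^2+\theta\mathbf z>\tfrac14\mathbf e .$$
Also $2\mathbf v+\mathbf r\ge2\mathbf v+\mathbf p^-\ge\mathbf v$. As in Lemma 5.3, the new point lies in $\mathcal F_+$, and $\mathbf v(\alpha)^2\ge\mathbf u>\mathbf e/4$.

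The function $p(t)=\frac12-t+\frac1{2(2t-1)}$ is convex and decreasing, and the square root is concave and increasing. Hence $f(y)=p(\sqrt y)^+$ is convex and nonincreasing for $y>1/4$. By (6), $f(\mathbf z)\le2\mathbf w/\theta$. Consequently,
$$\mathbf p(\alpha)^+=f\big(\mathbf v(\alpha)^2\big)\le(1-\theta)f(\mathbf v^2)+\theta f(\mathbf z)\le(1-\theta)\mathbf p^++2\mathbf w,$$
and $\|\mathbf p(\alpha)^+\|\le(1-\theta)\beta+\theta\beta=\beta$. $\square$

**Theorem 6.1** *Let $M$ be a $\mathcal P_*(\kappa)$-matrix, let (7) hold, and let $(\mathbf x_0,\mathbf s_0)\in\mathcal W(\tau,\beta,0)$ and $0<\varepsilon<\mathbf x_0^T\mathbf s_0$. In each iteration, take the step $\alpha=\theta\big(\sqrt{\beta\tau/n},\,1\big)$ with the first $\theta$ in the sequence $1,\frac12,\frac14,\dots$ for which (12) holds. This method does not use the value of $\kappa$, and it reaches an $\varepsilon$-optimal solution in at most*
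$$\left\lceil 16(1+4\kappa)\sqrt{\frac{n}{\beta\tau}}\,\log\frac{\mathbf x_0^T\mathbf s_0}{\varepsilon}\right\rceil$$
*iterations. Each iteration solves one linear system and tests at most $1+\lceil\log_2(1+4\kappa)\rceil$ values of $\theta$.*

*Proof* The solution of (3) is proportional to $\theta$, so one system suffices. By Lemma 6.1, the search stops at the latest at the first $\theta\le1/K$. This bounds the number of tests and shows that the accepted value exceeds $1/(2K)$. Each iteration thus multiplies the gap by at most $1-\bar\alpha/16$, and the bound follows as in Theorem 5.1. $\square$

## 7 Conclusion

We proved the complexity theorem of E.-Nagy and Varga for their algorithm, their neighborhood and their full parameter range. The proof uses only the definition of a $\mathcal P_*(\kappa)$-matrix and three scalar inequalities. Its central step is (11), which bounds the shortfall of the new products below the old target by the negative part of the second-order term.

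With both step components damped, the same estimates work in a neighborhood independent of the handicap. They do not cover the greedy variant tested in [5], which keeps $\alpha_2=1$ in $\mathcal W(\tau,\beta,0)$. By Example 6.1, any guarantee for that variant needs a further assumption, for instance on the starting point.
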